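# A Simpler Analysis of Disk-Friendly Greedy Set Cover

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Disk-Friendly Greedy algorithm of Cormode, Karloff and Wirth approximates unweighted SET COVER using sequential disk access. For a parameter $p>1$ and a universe of $n$ items, its approximation factor is at most $1+p\ln n$, and its running time is $O(p/(p-1))$ times the input size. The existing proof of the approximation factor compares every chosen set with the greedy choice, and then reruns the analysis of greedy.

We give a direct proof that follows one quantity: the number of sets chosen, plus the number of uncovered items divided by the current threshold. The invariant behind this proof also gives the time and disk bounds. The same argument yields the sharper factor $1+(p-1)\log_p\Delta$, where $\Delta$ is the largest set size. For every integer $p\ge2$, there are arbitrarily large instances on which the integer part of this factor is attained.

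**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** set cover, threshold greedy, potential function

## 1. INTRODUCTION

Many tasks, from placing facilities to summarizing a table with a few rules, ask for a small number of given sets whose union is the whole universe. The greedy heuristic for this SET COVER problem gives good solutions, but locating the best set at every step is expensive when the sets are on disk.

Cormode, Karloff and Wirth [3] avoid that expense with *Disk-Friendly Greedy* (DFG). It accepts a set whenever the number of new items reaches a threshold, and divides the threshold by $p$ after each round. Their main result (Lemma 3 and the rest of Section 3.3 in [3]) is that DFG is a $(1+p\ln n)$-approximation whose running time is linear for fixed $p$, together with a bound on its disk reads.

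Their proof treats DFG as an inexact version of greedy. We find it easier to work with the threshold itself.

**Our Contributions.**

- We prove the approximation guarantee for the unmodified algorithm and every real $p>1$. The proof checks the effect of two operations on one potential. It needs no comparison with greedy, no decay recurrence, no rounding of a stopping time, and no item prices.
- We derive the time and disk bounds of [3], in the same cost model, from the same invariant.
- We read off a sharper approximation factor, and show that its integer part is attained on a family of instances for each integer $p\ge2$.

**Outline of the paper.** Section 2 fixes the notation and the cost model. Section 3 contains the algorithm and the whole proof. Sections 4 and 5 give a worst-case instance and some variations, neither of which the proof needs. Section 6 concludes.

### 1.1 Prior work

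The shortest earlier proof that we know is the textbook decay argument, which is the one used in [3]. Write $\sigma^*$ for the optimum. An invariant shows that each chosen set is within a factor $p$ of the best set. Averaging shows that the best set covers a $1/\sigma^*$ fraction of what remains. One then unrolls the resulting recurrence, bounds it by an exponential, finds when fewer than one item remains, and rounds this time to an integer.

That argument is already short, and our saving is mainly in its structure. We keep the invariant and the fact that $\sigma^*$ sets cover what remains. We replace the other steps by two linear calculations. A logarithm enters only when the result is put into its familiar form.

A second approach spreads the cost of each set over the items it covers and bounds a harmonic sum [2]. This gives a factor that depends on $\Delta$ instead of $n$, and it extends to approximate greedy choices [5, Section 4]. Dijkstra, Zverovich and Gagarin [4] give a recent short version for exact greedy on dominating set. We obtain the dependence on $\Delta$ from the initial value of the potential.

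Two sources are closest to our proof. Stein [7] and Lovász [6] analyze exact greedy by grouping its choices according to the number of new items and summing by parts. Our potential can be viewed as doing that summation, for geometric thresholds, without writing it out. Chakrabarti and Wirth [1, Lemma 2.2] use the same two counting facts as we do to show that a threshold pass adds at most $p\sigma^*$ sets, in our notation. Adding these bounds gives a factor of about $p\log_p n$, which diverges as $p\to1$ and so does not recover the guarantee of [3]. The potential carries over the items that a round leaves uncovered, and this reduces the charge per round from $p\sigma^*$ to $(p-1)\sigma^*$. The instance in Section 4 is adapted from [1, Theorem 2.6].

## 2. TECHNICAL BACKGROUND

### 2.1 The Set Cover problem

The input is a list of nonempty sets $S_1,\dots,S_m$ with union $X=\{1,\dots,n\}$, where $n\ge1$. Let $\sigma^*$ be the fewest of these sets that cover $X$, and put
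$$\Delta=\max_i|S_i|,\qquad N=\sum_i|S_i|.$$
During a run, $\Sigma$ is the set of chosen indices, $C$ is the set of covered items, and $u=|X\setminus C|$. The final size of $\Sigma$ is $\sigma$. The symbol $S_i$ always denotes the original input set.

### 2.2 Memory and disk considerations

We count costs as in [3]. An item occupies one word, and arithmetic takes constant time. Main memory holds $C$ as a bit array, the set being inspected, and a one-block buffer for each file. A file of $v$ items takes $\lceil v/B\rceil$ disk reads, where $B$ is the block size; set labels and separators are not counted. One scan of the input therefore takes $D=\lceil N/B\rceil$ reads.

## 3. OUR NEW APPROACH

### 3.1 Greed is not needed

Suppose that the current threshold is $\tau$. If the algorithm could finish without lowering it, each further set would cover at least $\tau$ new items. The final solution would then have size at most
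$$\Phi=|\Sigma|+\frac{u}{\tau}.$$
This forecast is our potential. It can get worse only when the threshold drops, and at those moments $u/\tau$ is at most $\sigma^*$.

### 3.2 The algorithm

We recall DFG from [3]. Fix $p>1$ and let $K=\lfloor\log_p\Delta\rfloor$. For $0\le k\le K$, file $k$ stores sets whose sizes lie in $[p^k,p^{k+1})$. One scan places a labeled *copy* of each input set in the file for its size. Initially $\Sigma=C=\emptyset$.

For $k=K,K-1,\dots,0$, *round* $k$ takes each copy $T$ out of file $k$ in turn:

- If $|T\setminus C|\ge p^k$, it adds the label of $T$ to $\Sigma$ and the items of $T$ to $C$.
- Otherwise, it appends the new copy $T\setminus C$, unless empty, to the file for its size. This file has index below $k$.

**Example.** Let $p=2$, and let the input be ABCD, EF, G, ABCDEFG, so that $\sigma^*=1$. Starting from $\tau=7$, we have $\Phi=1$. Lowering $\tau$ to $4$, $2$ and $1$ at the starts of the three rounds raises $\Phi$ to $7/4$, $5/2$ and $3$. Within these rounds DFG chooses ABCD, EF and G, and none of these choices changes $\Phi$.

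### 3.3 Analyzing the algorithm

We use one invariant, a form of Proposition 1 of [3].

PROPOSITION 1. *When round $k$ ends, $|S_i\setminus C|<p^k$ for every $i$.*

PROOF. The algorithm discards only covered items. So $S_i\setminus C$, if nonempty, is contained in a stored copy. After round $k$, all stored copies are in files below $k$, and thus have fewer than $p^k$ items. □

Taking $k=0$ shows that the output is a cover.

**The approximation factor.**

THEOREM 1. *For every $p>1$, DFG returns a cover of size*
$$\sigma\le(1+p\ln\Delta)\,\sigma^*\le(1+p\ln n)\,\sigma^*.$$

PROOF. Start with $\tau=\Delta$, and lower $\tau$ to $p^k$ as round $k$ begins. Initially, and at the end of every round, no set has more than $\tau$ uncovered items. Since $\sigma^*$ sets cover $X$, we have $u/\tau\le\sigma^*$ at these moments. Hence $\Phi=|\Sigma|+u/\tau$ starts at no more than $\sigma^*$. It ends at $\sigma$, and it changes in two ways.

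- *Choosing a set* adds $1$ to $|\Sigma|$ and subtracts at least $\tau$ from $u$, so $\Phi$ does not increase.
- *Dividing $\tau$ by $r$* increases $\Phi$ by $(r-1)u/\tau\le(r-1)\sigma^*$.

The divisors $r$ lie in $[1,p]$, and their product is $\Delta$. The natural logarithm has slope at least $1/p$ on $[1,p]$, so $r-1\le p\ln r$. Summing over the divisions,
$$\frac{\sigma}{\sigma^*}\le1+\sum(r-1)\le1+p\sum\ln r=1+p\ln\Delta.\qquad\square$$

Concavity of the logarithm gives the better estimate $r-1\le(p-1)\log_p r$ on $[1,p]$, because the two sides agree at both endpoints. Using it in the last line gives the following.

COROLLARY 1. *For every $p>1$, we have $\sigma\le\bigl(1+(p-1)\log_p\Delta\bigr)\sigma^*$.*

For $p=2$, the coefficient of the natural logarithm falls from $2$ to about $1.44$. For $p=1+\varepsilon$ with $\varepsilon$ small, it falls from $1+\varepsilon$ to $1+\varepsilon/2+O(\varepsilon^2)$.

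**Running time and disk reads.** Put $q=p/(p-1)=1+1/(p-1)$. As in [3], the disk bound counts reads of the files, which follow the initial scan of the input.

THEOREM 2. *For every $p>1$, in the model of Section 2.2, DFG takes $O(qN)$ time and reads at most $2qD+2K$ blocks from its files.*

PROOF. A copy of $S_i$ is inspected in round $k$ only if $p^k\le|S_i|$. Such a round writes at most one new copy of $S_i$, and that copy has fewer than $p^k$ items. Including the first copy, all copies of $S_i$ have total size at most
$$|S_i|+\sum_{k\ge0:\;p^k\le|S_i|}p^k\le(1+q)|S_i|.$$
The files therefore receive at most $(1+q)N\le2qN$ items in all.

Each of the $K+1$ files is read once, which takes at most $2qD+K+1$ reads. This is at most $2qD+2K$ if $K\ge1$. If $K=0$, the only file is the input, and it takes $D$ reads.

Each copy is handled in time linear in its size, given a table of the file for each size $1,\dots,\Delta$. Building that table, initializing $C$ and stepping through the rounds take $O(N+K)$ time. Finally, $K\le q\ln\Delta\le qN$, because $p-1\le p\ln p$. □

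The series displayed in [3] has $q|S_i|$ where we have $(1+q)|S_i|$. Some extra term is needed: with $p=2$, a set can have successive copies of sizes $8$, $7$ and $3$, which total more than $16$. Theorem 2 shows that the $O(qN)$ time bound and the disk bound of [3] are unaffected.

## 4. A WORST-CASE INSTANCE

PROPOSITION 2. *For all integers $p\ge2$ and $K\ge1$, there is an ordered input with $n=\Delta=p^{K+1}-1$ and $\sigma^*=1$ on which DFG chooses exactly $\lfloor1+(p-1)\log_p\Delta\rfloor$ sets.*

PROOF. Partition $X$ into $p-1$ parts of each size $1,p,\dots,p^K$. List these parts, followed by $X$ itself.

By downward induction on $k$, when round $k$ begins, file $k$ holds the parts of size $p^k$, followed by a copy of $X$ consisting of the $p^{k+1}-1$ uncovered items. Indeed, the round chooses these parts and leaves $p^k-1$ items uncovered. The copy of $X$ is therefore rejected, and for $k\ge1$ its remainder is appended to file $k-1$.

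Thus $\sigma=(p-1)(K+1)$. The bound of Corollary 1 is at least this integer. It is less than $\sigma+1$, since $\log_p\Delta<K+1$. □

## 5. EXTENSIONS

**The implemented variant.** The experiments in [3] accept a set in round $k$ if it has at least $p^{k-1}$ new items, and the factor stated there for this variant is $1+p^2\ln n$. Our proof covers this too. If $K=0$, the algorithm is unchanged. Otherwise Proposition 1 still holds, and we apply the proof of Theorem 1 to $|\Sigma|/p+u/\tau$, with $\tau=p^k$ as before. Stop at the end of round $1$, when $\tau=p$. Round $0$ adds at most $u$ sets, so
$$\sigma\le|\Sigma|+u\le p\bigl(1+p\ln(\Delta/p)\bigr)\sigma^*\le(1+p^2\ln\Delta)\,\sigma^*.$$
The last step uses $p-1\le p^2\ln p$.

**Fractional covers.** The optimum enters only through the inequality $u\le\sigma^*\tau$. Suppose that weights $x_i\ge0$ satisfy $\sum_{i:\,j\in S_i}x_i\ge1$ for every item $j$. Whenever no set has more than $\tau$ uncovered items,
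$$u\le\sum_i x_i|S_i\setminus C|\le\tau\sum_i x_i.$$
So Theorem 1 and Corollary 1 also hold with the fractional optimum in place of $\sigma^*$.

## 6. CONCLUDING REMARKS

Measured by the forecast $|\Sigma|+u/\tau$, choosing a set costs nothing, and dividing the threshold by $p$ costs at most $(p-1)\sigma^*$. These two observations give the approximation guarantee of DFG. We have shown that the resulting factor is essentially exact for integer $p$. We leave open the exact worst case for other values, including the values close to $1$ used in practice.
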